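\documentclass[preprint,amsmath,amssymb,aps,pre,showkeys]{revtex4-1}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ent}{\mathsf{S}}
\newcommand{\tp}{^{\mathrm{t}}}
\allowdisplaybreaks[4]

\begin{document}

\title{Optimal Free Energy Evaluation Using Marginalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Annealed importance sampling (AIS) overestimates the free energy, and marginalized AIS (mAIS) is known to reduce this bias.
This study determines how small the bias can be made at a given cost on the restricted Boltzmann machine with Gaussian weights.
The minimum is taken over all nonnegative unbiased estimators of the partition function that use $K$ sweeps,
i.e., $K$ adaptively chosen products with the weight matrix in each direction.
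In the thermodynamic limit, for every $K$ and throughout the paramagnetic phase including the critical point,
the optimal bias per unit lies between $1/2$ and $3$ times $s^2/(4K)$, where $s$ is the sum of the weight variances per unit.
The upper bound is attained by a new estimator that marginalizes the larger layer and does not rely on Markov chain mixing.
At high temperature, $s^2/(4K)$ is exact to leading order.
It is attained by mAIS when the two layers are marginalized alternately, whereas AIS misses it by a diverging factor.
For spherical units, the optimal bias is obtained exactly for every $K$ above an explicit temperature.
A lower bound of order $1/K$ is proved at all temperatures.
\end{abstract}

\keywords{free energy evaluation, annealed importance sampling, marginalization, restricted Boltzmann machine, query complexity}
\maketitle

\section{Introduction}
\label{sec:intro}

The free energy is needed to compare phases in physics and to evaluate likelihoods in machine learning,
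but it cannot be computed exactly for large systems.
A standard tool is \textit{annealed importance sampling} (AIS)~\cite{Neal,Jarzynski},
which returns an unbiased estimate $\hat Z$ of the partition function.
By Jensen's inequality, $-\ln\hat Z$ is then an upper bound of the free energy on average, whatever the model is.
The quality of this bound is measured by its bias.

On a restricted Boltzmann machine (RBM), one of the two layers can be summed out during the annealing~\cite{SM}.
Yasuda and Takahashi~\cite{YT} named this method \textit{marginalized AIS} (mAIS)
and proved that, for suitable transitions, its bias does not exceed that of AIS.
Their experiments on RBMs with Gaussian weights indicated that the gain is largest at high temperature
and grows with the relative size of the marginalized layer.
Their theorem orders two estimators.
It leaves open how large the gain is, and whether further marginalization, a better annealing path,
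or an entirely different algorithm could gain much more.

We answer these questions on the same Gaussian RBM.
The cost of AIS and mAIS is dominated by products of the weight matrix with vectors.
We therefore compare them with \textit{every} nonnegative unbiased estimator that uses the same number of such products,
and we place no limit on its other computations.
Let $K$ be the number of products in each direction, and let $s$ be the sum of the weight variances divided by the number of units.
The results are as follows.
(1) The optimal bias per unit is $s^2/(4K)$ up to a universal factor, for all $K$, all layer sizes, and all temperatures in the paramagnetic phase.
The factor tends to one far from the critical point.
(2) At high temperature, a two-sided form of mAIS is optimal including the constant.
AIS loses a factor of at least about $2/s$, and marginalizing the smaller layer instead of the larger one loses the ratio of their sizes.
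(3) For spherical units, our lower bound is the exact optimum for every $K$ in an explicit range of temperatures.
(4) At no temperature can the bias decrease faster than $1/K$, until $K$ is comparable to the system size.

A bias of order $1/K$ is familiar for AIS with perfect transitions, and its coefficient has been used to optimize paths and schedules~\cite{Neal,Grosse,Kiwaki};
non-asymptotic upper bounds were obtained in Ref.~\cite{GuoTaoChen}.
These analyses do not constrain other algorithms.
Lower bounds are known for algorithms that observe only the energies of equilibrium samples~\cite{Kolmogorov,GuoLiu}.
They do not apply to mAIS, which uses all the local fields.
A lower bound for worst-case log-concave densities was given in Ref.~\cite{GeLeeLu}.
For the Sherrington--Kirkpatrick model, reweighted sampling paths have recently been used for accurate sampling and for unbiased estimation of the partition function~\cite{DLSS,Li}.
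To our knowledge, the optimal relation between bias and cost has not previously been determined for an RBM or a spin glass.

Our proofs build on several known ideas.
The lower bounds use Gaussian conditioning~\cite{Bolthausen} and a comparison of two matrix ensembles,
as in query lower bounds for linear algebra~\cite{Wimmer,Simchowitz,Meyer}.
They also use the duality between relative entropy and the expected logarithm of an unbiased weight, which underlies the theory of e-values~\cite{Grunwald}.
The new estimator combines localization schemes~\cite{Eldan,ChenEldan,AMS}
with the orthogonal increments that Subag and Montanari introduced for optimization~\cite{Subag,Montanari}.

Section~\ref{sec:setting} defines the problem and states the main theorem.
Section~\ref{sec:limit} gives the lower bounds, and section~\ref{sec:proposed} introduces the estimator that matches them.
Section~\ref{sec:comparison} measures AIS and mAIS against the optimum.
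Section~\ref{sec:summary} discusses the scope of the results.
The proofs are collected in Appendix~\ref{app:proofs}.

\section{Free Energy Evaluation using $K$ Sweeps}
\label{sec:setting}

Consider an RBM with layers $\bm v\in\{\pm1\}^V$ and $\bm h\in\{\pm1\}^H$ and weight matrix $W\in\mathbb R^{V\times H}$.
Its partition function is
\begin{align}
Z(W):=\sum_{\bm v,\bm h}\exp(\bm v\tp W\bm h)=\sum_{\bm v}\prod_{j\in H}2\cosh (W\tp\bm v)_j ,
\end{align}
and its free energy is $F:=-\ln Z$.
Let $n:=|V|+|H|$ and $\alpha:=|H|/|V|$.
As in Ref.~\cite{YT}, the weights are independent centered Gaussian variables with variance $\sigma^2:=1/(nT^2)$, where $T$ is the temperature.
We define
\begin{align}
a:=|V|\sigma^2,\qquad b:=|H|\sigma^2,\qquad
s:=\frac{|H|a}{n}=\frac{|V|b}{n}=\frac{\alpha}{(1+\alpha)^2T^2}.
\label{eqn:abs}
\end{align}
Thus $a$ and $b$ are the variances of the local fields on a hidden and a visible unit, respectively, and $1/s=1/a+1/b$.
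We have $ab=(T_c/T)^4$, where $T_c:=\alpha^{1/4}(1+\alpha)^{-1/2}$.
The paramagnetic phase is the region $T\ge T_c$.
In this region~\cite{BGG,ABCM},
\begin{align}
\lim_{n\to\infty}\frac1n\E\ln Z=\frac1n\ln\E Z=\ln2+\frac s2 .
\label{eqn:annealed}
\end{align}
Equation (\ref{eqn:annealed}) is also obtained in Appendix~\ref{app:mAL}.

A \textit{$K$-sweep estimator} is a measurable randomized algorithm that returns a number $\hat Z\ge0$
and accesses $W$ only through at most $K$ products $W\tp\bm u$ and at most $K$ products $W\bm r$.
The real vectors $\bm u$ and $\bm r$, called queries, may be chosen adaptively and in any order.
The estimator knows $|V|$, $|H|$, and $T$.
It is called \textit{valid} if
\begin{align}
\E[\hat Z\mid W]\le Z(W)\quad\text{for every real matrix }W.
\label{eqn:valid}
\end{align}
Every nonnegative unbiased estimator is valid.
With blocked Gibbs sampling, $N$ runs of AIS or mAIS with $K$ steps form a valid $NK$-sweep estimator.
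The class also contains their versions with resampling, and mean-field variational bounds.

The bias per unit and its optimum are
\begin{align}
\B(\hat Z):=\frac1n\E[\ln Z-\ln\hat Z]\ge0,\qquad
\B_K^*:=\inf\B(\hat Z).
\end{align}
Here, the expectation is over $W$ and the randomness of the estimator, and the infimum is over all valid $K$-sweep estimators.
We assume $1\le K\le\min\{|V|,|H|\}$.
The thermodynamic limit is $n\to\infty$ with $\alpha$, $T$, and $K$ fixed.
An inequality stated in this limit refers to every limit point.
Because the layers can be exchanged, the assumption $\alpha\ge1$ in the main theorem is not a restriction.

\begin{theorem}
\label{theo:main}
Let $\alpha\ge1$, $T\ge T_c$, and $K\ge1$. In the thermodynamic limit,
\begin{align*}
\frac{s^2}{4(K+2s)}\le\B_K^*\le\frac{s^2}{4K}\Big(1+\frac1\alpha\Big)\Big(1+\frac{T_c^4}{2T^4}\Big).
\end{align*}
In particular, $1/2\le4K\B_K^*/s^2\le3$.
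Moreover, $4K\B_K^*/s^2$ tends to one as $T/T_c\to\infty$, uniformly in $\alpha$ and $K$.
\end{theorem}

The condition $T/T_c\to\infty$ covers high temperature at a fixed size ratio,
as well as a large size ratio at any fixed temperature.
The theorem also shows that the optimal coefficient of $1/K$ stays bounded at the critical point.
It is deduced from Theorems~\ref{theo:lower}, \ref{theo:mAL}, and \ref{theo:mAIS} in Appendix~\ref{app:main}.

\section{Limit of Marginalization}
\label{sec:limit}

A valid estimator has to respect equation (\ref{eqn:valid}) also for an RBM whose weights are slightly weaker.
It can therefore report a large value only to the extent that its products rule out that alternative.
To quantify this, let
\begin{align}
d(t):=\frac12\Big(\frac{t}{1-t}+\ln(1-t)\Big),\qquad
\G(x):=\max_{0\le t<1}\Big(\frac{xt}{2}-d(t)\Big).
\label{eqn:G}
\end{align}
The function $d(t)$ is the relative entropy of $\mathcal N(0,1)$ with respect to $\mathcal N(0,1-t)$.
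Because $d'(t)=t/[2(1-t)^2]$, the maximum is attained where $t=x(1-t)^2$.

\begin{theorem}
\label{theo:lower}
For all sizes and temperatures, every valid $K$-sweep estimator satisfies
\begin{align*}
\frac1n\big(\ln\E Z-\E\ln\hat Z\big)\ge K\G(s/K)\ge\frac{s^2}{4(K+2s)} .
\end{align*}
\end{theorem}

The proof is given in Appendix~\ref{app:lower}.
By equation (\ref{eqn:annealed}), the left-hand side is asymptotically the bias when $T\ge T_c$.
Below $T_c$ this identification is not available, but the order $1/K$ persists.
It also persists when the Gaussian weights perturb a known matrix.

\begin{theorem}
\label{theo:allT}
Fix $\alpha,T,C>0$.
Let $W=W_0+\sigma G$, where $G$ has independent standard Gaussian entries and $W_0$ is a known matrix with operator norm $\|W_0\|\le C$.
Let each unit have a known external field of magnitude at most $C$.
There exist $c_0,c_1>0$, depending only on $\alpha$, $T$, and $C$, such that, for all large $n$ and all $K\le c_0n$,
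every valid $K$-sweep estimator satisfies
\begin{align*}
\B(\hat Z)\ge c_1/K .
\end{align*}
\end{theorem}

Consequently, a bounded bias in the total free energy requires a number of sweeps proportional to $n$.
The proof is given in Appendix~\ref{app:allT}.

For a single product, the optimum can be identified exactly.

\begin{theorem}
\label{theo:one}
For all sizes and temperatures, mAIS with one step and one run, i.e.,
$\hat Z=2^n\prod_{j\in H}\cosh(W\tp\bm v)_j$ with a uniformly random $\bm v$,
has the smallest bias among all valid estimators whose only access to $W$ is one product $W\tp\bm u$.
\end{theorem}

In this sense, summing out the hidden layer makes the best possible use of the product.
The proof is given in Appendix~\ref{app:one}.

\section{Proposed Method}
\label{sec:proposed}

The proposed estimator sums out the hidden layer exactly.
For the visible layer, it keeps a product trial distribution, which is annealed from the uniform distribution to a point mass.
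We call it \textit{marginalized annealed localization} (mAL).
In this section, $T\ge T_c$.

\subsection{Marginalized annealed localization}
\label{sec:mAL}

The trial distribution of a unit is $(1+vm)/2$, where $m$ is its magnetization.
It is changed by two kinds of moves.

A \textit{split} with factor $\rho\in[0,1)$ replaces $m$ by $\pm m^+$ with probabilities $(1\pm m/m^+)/2$,
where $m^+:=\sqrt{1-\rho(1-m^2)}$.
It preserves the mean of $m$ and multiplies $1-m^2$ by $\rho$.

A \textit{tilt} with strength $\gamma$ and input $g\in\mathbb R$ replaces $m\in(-1,1)$ by
\begin{align}
\Psi_\gamma(m,g):=\tanh\big(\theta(m,\gamma)+\sqrt\gamma\,g\big).
\end{align}
Here, $\theta(m,\gamma)$ is the unique number for which $\E\Psi_\gamma(m,g)=m$ when $g$ is standard Gaussian.

The parameters of the moves are fixed in advance by two scalar processes.
Let $g_k$ and $g_k'$ be independent standard Gaussian variables, and let $\mu_0=m_0=\tilde m_1=0$.
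For $k=1,\ldots,K$, define
\begin{align}
\begin{split}
&\mu_k:=\Psi_{a/K}(\mu_{k-1},g_k),\qquad \epsilon_k:=\E\mu_k^2-\E\mu_{k-1}^2,\\
&m_k:=\text{the split of $\tilde m_k$ with factor }\rho_k:=\frac{1-k/K}{1-\E\tilde m_k^2},\\
&\tilde m_{k+1}:=\Psi_{b\epsilon_k}(m_k,g_k')\quad(k<K).
\end{split}
\label{eqn:scalar}
\end{align}
The choice of $\rho_k$ gives $\E m_k^2=k/K$.
Appendix~\ref{app:mAL} shows that $T\ge T_c$ implies $0<\rho_k<1$ for $k<K$.
Because $\rho_K=0$, we have $m_K=\pm1$.

mAL applies these moves to every unit, with inputs taken from products with $W$.
Let $\Pi_k$ and $\Pi_k'$ be the projections onto the orthogonal complements of the queries
$\bm u_1,\ldots,\bm u_k\in\mathbb R^V$ and $\bm r_1,\ldots,\bm r_k\in\mathbb R^H$, respectively.
Starting from $\tilde{\bm m}_1=\bm0$ and $\bm\mu_0=\bm0$, the $k$th sweep is as follows.
\begin{enumerate}
\item Split the entries of $\tilde{\bm m}_k$ independently with factor $\rho_k$, and call the result $\bm m_k$.
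\item Let $\bm u_k$ be the unit vector along $\Pi_{k-1}\bm m_k$, and set
\begin{align}
\bm g_k:=\sigma^{-1}\Pi_{k-1}'W\tp\bm u_k+(I-\Pi_{k-1}')\bm\zeta_k .
\label{eqn:g}
\end{align}
\item Set $\bm\mu_k:=\Psi_{a/K}(\bm\mu_{k-1},\bm g_k)$ entrywise. If $k=K$, stop.
\item Let $\bm r_k$ be the unit vector along $\Pi_{k-1}'\bm\mu_k$, and set
\begin{align}
\bm g_k':=\sigma^{-1}\Pi_kW\bm r_k+(I-\Pi_k)\bm\zeta_k' .
\label{eqn:gprime}
\end{align}
\item Set $\tilde{\bm m}_{k+1}:=\Psi_{b\epsilon_k}(\bm m_k,\bm g_k')$ entrywise.
\end{enumerate}
Here, $\bm\zeta_k$ and $\bm\zeta_k'$ are fresh standard Gaussian vectors.
If a projected vector vanishes, any unit vector in the range of that projection is used as the query.

The final state $\bm v:=\bm m_K$ is a spin configuration.
It lies in the span of $\bm u_1,\ldots,\bm u_K$, so $W\tp\bm v$ is known without another product.
The estimator is
\begin{align}
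Z_{\mathrm{mAL}}:=2^n\prod_{j\in H}\cosh(W\tp\bm v)_j\;
\prod_{k=1}^{K-1}\prod_{i\in V}\frac{1+v_im_{k,i}}{1+v_i\tilde m_{k+1,i}} .
\label{eqn:ZmAL}
\end{align}
The hidden magnetizations $\bm\mu_k$ serve only to guide the visible layer.
In addition to the products, mAL needs $O(nK^2)$ arithmetic operations and $O(nK)$ evaluations of the scalar function $\theta$.
For $K=1$, it is the estimator of Theorem~\ref{theo:one}.

\subsection{Statistical efficiency of mAL}

\begin{theorem}
\label{theo:mAL}
Let $T\ge T_c$ and $K\ge1$.
$Z_{\mathrm{mAL}}$ is a $K$-sweep estimator, and $\E[Z_{\mathrm{mAL}}\mid W]=Z(W)$ for every real matrix $W$.
In the thermodynamic limit,
\begin{align*}
\B(Z_{\mathrm{mAL}})\le\frac{s^2}{4K}\Big(1+\frac1\alpha\Big)\Big(1+\frac{ab}{2}\Big).
\end{align*}
\end{theorem}

The proof is given in Appendix~\ref{app:mAL}.
In that proof, splits contribute no bias, and a tilt of strength $\gamma$ contributes at most $\gamma^2/4$ per unit.
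The critical temperature enters only through the requirement that the tilts do not localize the visible layer faster than the schedule $\E m_k^2=k/K$.

\subsection{Application to spherical RBMs}

In the spherical RBM, $Z(W)$ is the average of $\exp(\bm v\tp W\bm h)$ over the spheres $\|\bm v\|^2=|V|$ and $\|\bm h\|^2=|H|$.
The other definitions are unchanged.
The same construction can be carried out with Gaussian trial distributions, and it then meets the lower bound exactly.

\begin{theorem}
\label{theo:sphere}
For the spherical RBM with $\max\{a,b\}\le1$ and for every $K\ge1$,
\begin{align*}
\lim_{n\to\infty}\B_K^*=K\G(s/K),
\end{align*}
and this limit is attained by an explicit unbiased estimator.
\end{theorem}

For $\alpha=1$, the assumption is precisely $T\ge T_c$.
The estimator and the proof are given in Appendix~\ref{app:sphere}.

\section{Comparison with AIS and mAIS}
\label{sec:comparison}

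\subsection{Two-sided mAIS}

Blocked Gibbs sampling computes the local fields on both layers, but mAIS uses only one of them in its importance weight.
The following variant uses both.
It is an instance of the backward kernels for Gibbs moves in Ref.~\cite{DDJ}.

Fix $\omega\in[0,1]$.
Define $0=\beta_0\le\cdots\le\beta_{2K}=1$ by
\begin{align}
\beta_\ell^2-\beta_{\ell-1}^2=\begin{cases}\omega/K&(\ell\text{ odd}),\\(1-\omega)/K&(\ell\text{ even}).\end{cases}
\label{eqn:schedule}
\end{align}
Let $P_\ell$ be the RBM distribution with weights $\beta_\ell W$, and let $P_\ell^*$ denote its unnormalized marginal on either layer.
The state $\bm y_\ell$ is a visible configuration for odd $\ell$ and a hidden configuration for even $\ell$.
Draw $\bm y_1$ uniformly, draw $\bm y_{\ell+1}$ from $P_\ell(\cdot\mid\bm y_\ell)$, and return
\begin{align}
Z_\omega:=2^n\prod_{\ell=1}^{2K}\frac{P_\ell^*(\bm y_\ell)}{P_{\ell-1}^*(\bm y_\ell)} .
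\end{align}
This uses $K$ sweeps.
By induction, the law of $\bm y_\ell$ weighted by $2^n$ times the first $\ell$ factors is $P_\ell^*$; hence, $Z_\omega$ is unbiased.
The cases $\omega=1$ and $\omega=0$ are the methods mAIS-V and mAIS-H of Ref.~\cite{YT},
which sum out the hidden and the visible layer, respectively, with the schedule $\sqrt{k/K}$.

Let $Z_{\mathrm{AIS}}$ denote one run of AIS on the joint distribution, with any fixed schedule $0=\beta_0\le\cdots\le\beta_K=1$.
Its transition may be an ordinary blocked Gibbs sweep or the three-step transition of Ref.~\cite{YT}.

\begin{theorem}
\label{theo:mAIS}
Let $T\ge12$ and $\kappa:=(1+\sqrt{3/T})/(1-\sqrt{3/T})$, and define
\begin{align*}
J_\omega:=\frac{s^2}{4}\Big[\omega^2\Big(1+\frac1\alpha\Big)+(1-\omega)^2(1+\alpha)\Big].
\end{align*}
There is an absolute constant $C$ such that, for all $\alpha$, $\omega$, and $K$, in the thermodynamic limit,
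\begin{align*}
\frac{1-CT^{-2}}{\kappa}\,\frac{J_\omega}{K}\le\B(Z_\omega)\le\kappa(1+CT^{-2})\frac{J_\omega}{K},
\qquad
\B(Z_{\mathrm{AIS}})\ge\frac{s}{2\kappa K}.
\end{align*}
\end{theorem}

The theorem concerns the actual Gibbs transitions; perfect mixing is not assumed.
The proof is given in Appendix~\ref{app:mAIS}.

\subsection{Effect of the size ratio}

Because $\kappa\to1$ as $T\to\infty$, Theorem~\ref{theo:mAIS} has three consequences at high temperature.

First, the bias of AIS exceeds that of mAIS-V by a factor of at least $(1-o(1))\,2(1+\alpha)T^2$.
This factor increases with both $T$ and $\alpha$, in agreement with the trends observed in Ref.~\cite{YT}.

Second, $J_0/J_1=\alpha$.
Thus, for each $\alpha\ne1$ and all sufficiently high temperatures, the larger layer is the better one to marginalize.
This is the rule that Ref.~\cite{YT} inferred from experiments.

Third, $J_\omega$ is minimized at $\omega=\alpha/(1+\alpha)$, where it equals $s^2/4$.
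By Theorem~\ref{theo:lower}, no valid estimator has a smaller leading coefficient.
The optimal $\omega$ divides the annealing in proportion to the numbers of local fields, $|H|$ and $|V|$, that the two half-steps compute.

\section{Summary and Discussion}
\label{sec:summary}

We have determined the optimal free energy bias of $K$-sweep estimators on the Gaussian RBM, up to a universal factor, in the whole paramagnetic phase.
The leading constant was determined for $T/T_c\to\infty$.
The optimum was determined exactly for a single product, and for spherical units at every $K$ when $\max\{a,b\}\le1$.
At high temperature, marginalization closes the entire gap between AIS and the best valid estimator.

Three limitations remain.
First, for binary units at a fixed value of $T/T_c$, the constants in our upper and lower bounds differ.
Second, for $T<T_c$ we have proved only the lower bound of Theorem~\ref{theo:allT}, and we do not know whether its order can be attained.
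Third, the lower bounds count matrix--vector products.
They do not apply to algorithms that read individual weights.
They also charge a full product for each single-unit update on a marginal distribution, such as the Metropolis--Hastings step of Ref.~\cite{Roussel}.
Whether such algorithms can do better at the same arithmetic cost is an open problem.

\appendix

\section{Proofs}
\label{app:proofs}

We use two standard facts.
The first is the variational inequality for relative entropy,
\begin{align}
\E_Pf\le\KL(P\|Q)+\ln\E_Qe^f .
\label{eqn:DV}
\end{align}
The second is that a standard Gaussian matrix $G\in\mathbb R^{V\times H}$ satisfies
\begin{align}
\Pr\big(\|G\|>\sqrt{2n}+x\big)\le e^{-x^2/2}\qquad(x\ge0).
\label{eqn:norm}
\end{align}

\subsection{Proof of Theorem \ref{theo:lower}}
\label{app:lower}

By Gram--Schmidt orthogonalization and the addition of dummy queries,
we may assume that the estimator makes exactly $K$ orthonormal queries in each layer.
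Its \textit{record} consists of its random seed and the answers received so far.
Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of the visible and hidden queries made so far.
The matrix $W-\Pi W\Pi'=(I-\Pi)W+\Pi W(I-\Pi')$ is a function of the record.

\begin{lemma}
\label{lem:conditioning}
Let the entries of $W$ be independent centered Gaussian variables with any variance $\tau^2$.
Given the record, $\Pi W\Pi'$ is distributed as $\tau\Pi\tilde G\Pi'$, where $\tilde G$ is an independent standard Gaussian matrix.
The new part of the next answer, $\Pi'W\tp\bm u$ or $\Pi W\bm r$, is a centered isotropic Gaussian vector with variance $\tau^2$
in the range of $\Pi'$ or $\Pi$, respectively.
\end{lemma}

\noindent\textit{Proof.}
We use induction on the number of queries.
Given the record, the next query, say $\bm u$, is a fixed unit vector in the range of $\Pi$.
Then $\Pi W\Pi'=\bm u\bm u\tp W\Pi'+(\Pi-\bm u\bm u\tp)W\Pi'$.
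The two terms are orthogonal components of an isotropic Gaussian vector, so they are independent and isotropic.
The answer reveals exactly the first term. $\square$

Let $P_t$ and $\E_t$ refer to the same estimator run on Gaussian weights of variance $(1-t)\sigma^2$.
The dimensions of the new parts add up to $|V||H|-(|V|-K)(|H|-K)\le Kn$.
By Lemma~\ref{lem:conditioning} and the chain rule, the laws of the final record satisfy
\begin{align}
\KL(P_0^{\mathrm{rec}}\|P_t^{\mathrm{rec}})\le Kn\,d(t).
\label{eqn:recordKL}
\end{align}
Because $\bm v\tp W\bm h$ has variance $(1-t)ns$ under $P_t$, validity gives
$\E_t\hat Z\le\E_tZ=e^{-nst/2}\,\E Z$.
The output $\hat Z$ is a function of the record, so equations (\ref{eqn:DV}) and (\ref{eqn:recordKL}) yield
\begin{align*}
\E\ln\hat Z\le\ln\E Z-\frac{nst}{2}+Kn\,d(t).
\end{align*}
Optimizing over $t$ proves the first inequality.

The formula for $d'$ gives
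\begin{align}
d(t)\le\frac{t^2}{4(1-t)^2}.
\label{eqn:dbound}
\end{align}
For $t=x/(1+2x)$, the right-hand side is at most $t^2/[4(1-2t)]=xt/4$.
Hence $\G(x)\ge x^2/[4(1+2x)]$, which is the second inequality. $\square$

This proof uses only $\|\bm v\|^2=|V|$ and $\|\bm h\|^2=|H|$, so it also applies to the spherical RBM.

\subsection{Proof of Theorem \ref{theo:allT}}
\label{app:allT}

Because $W_0$ is known, Lemma~\ref{lem:conditioning} applies to $W-W_0$.
Let $P_t$ now refer to the weights $W_0+\sqrt{1-t}\,\sigma G$.
Run the estimator on $W$, and use the final projections to define
\begin{align*}
W^{(t)}:=W-(1-\sqrt{1-t})\,\sigma\Pi G\Pi',\qquad\varphi(t):=\E\ln Z(W^{(t)}).
\end{align*}
Given the record, $W^{(t)}$ has the conditional law that the weights have under $P_t$.
Therefore, the joint law of the record and $W^{(t)}$ has relative entropy at most $Kn\,d(t)$ with respect to $P_t$.
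Validity gives $\E_t[\hat Z/Z]\le1$.
Thus, equation (\ref{eqn:DV}) gives $\E\ln\hat Z-\varphi(t)\le Kn\,d(t)$, i.e.,
\begin{align}
n\B(\hat Z)\ge\varphi(0)-\varphi(t)-Kn\,d(t).
\label{eqn:hybrid}
\end{align}

Let $\langle\cdot\rangle$ and $\mathrm{Cov}$ refer to the RBM with weights $W^{(t)}$.
Gaussian integration by parts given the record, followed by the law of total covariance, yields
\begin{align}
-\varphi'(t)=\frac{\sigma^2}{2}\E\,\mathrm{tr}\,\mathrm{Cov}(\Pi\bm v\otimes\Pi'\bm h)
\ge\frac{\sigma^2}{2}\E\Big\langle\|\Pi\bm v\|^2\,\mathrm{tr}\big[\Pi'\mathrm{Cov}(\bm h\mid\bm v)\big]\Big\rangle .
\label{eqn:phiprime}
\end{align}
The matrix $\mathrm{Cov}(\bm h\mid\bm v)$ is diagonal with entries $\cosh^{-2}x_j\le1$, where $x_j$ is the total field on the $j$th hidden unit.
Because $I-\Pi'$ has rank $K$, the last trace is at least $\sum_j\cosh^{-2}x_j-K$.

For large $n$, the event $\|G\|\le2\sqrt n$ has probability at least $1/2$.
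On this event, $\|W^{(t)}\|\le C+4/T$, so $\|\bm x\|\le(2C+4/T)\sqrt n$ for every $\bm v$.
At least half of the $|x_j|$ are then bounded by a constant.
Hence $\sum_j\cosh^{-2}x_j\ge2c_0n$ for some $c_0=c_0(\alpha,T,C)>0$.
We choose $c_0$ so that the same bound holds with the layers exchanged.
If $K\le c_0n$, then on this event
\begin{align*}
\mathrm{tr}[\Pi'\mathrm{Cov}(\bm h\mid\bm v)]\ge c_0n\ \text{ for every }\bm v,\qquad
\langle\|\Pi\bm v\|^2\rangle\ge\big\langle\mathrm{tr}[\Pi\,\mathrm{Cov}(\bm v\mid\bm h)]\big\rangle\ge c_0n .
\end{align*}
The integrand in equation (\ref{eqn:phiprime}) is nonnegative elsewhere.
Thus $-\varphi'(t)\ge c_2n$, where $c_2:=\min\{1,c_0^2/(4T^2)\}$.
Take $t=c_2/(2K)\le1/2$.
Then $d(t)\le t^2$ by equation (\ref{eqn:dbound}), and equation (\ref{eqn:hybrid}) gives $\B(\hat Z)\ge c_2^2/(4K)$. $\square$

\subsection{Proof of Theorem \ref{theo:one}}
\label{app:one}

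Let $p$ be the density of $\mathcal N(0,a)$, and let $p'(x):=p(x)/(c\cosh x)$, where $c$ is the normalizing constant.
The product $\cosh x=\prod_{l\ge1}[1+x^2/(\pi(l-1/2))^2]$ shows that $1/\cosh x=\E e^{-\xi x^2}$,
where $\xi$ is a sum of independent exponential variables.
This is the P\'olya--Gamma representation~\cite{PSW}.
Hence $p'$ is a mixture of the distributions $\mathcal N(0,A)$ over a random variance $A$.

Consider the ensemble $P'$ in which the $j$th column of $W$ is $\mathcal N(\bm0,A_jI/|V|)$, independently over $j$, where $A_j$ is a copy of $A$.
We may assume $\|\bm u\|^2=|V|$.
For any such $\bm u$, the entries of $W\tp\bm u$ are independent, with density $p$ in the Gaussian ensemble and density $p'$ under $P'$.
The relative entropy between the two laws of the record is therefore $|H|(\E_p\ln\cosh x+\ln c)$.
In addition, $\E_{P'}Z=2^n(\E_{p'}\cosh x)^{|H|}=2^nc^{-|H|}$.
Equation (\ref{eqn:DV}) and validity give
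\begin{align*}
\E\ln\hat Z\le n\ln2+|H|\,\E_p\ln\cosh x .
\end{align*}
The one-step mAIS estimator attains equality. $\square$

\subsection{Proof of Theorem \ref{theo:mAL}}
\label{app:mAL}

Let $\ent(m)$ be the entropy of a spin with mean $m$.
We use the identity
\begin{align}
\ln2\cosh x=\max_{|\mu|\le1}\big(x\mu+\ent(\mu)\big),
\label{eqn:legendre}
\end{align}
in which the maximizer is $\mu=\tanh x$.

\begin{lemma}
\label{lem:tilt}
Let $|m|<1$ and $\gamma>0$, and let $\Psi:=\Psi_\gamma(m,g)$ with $g$ standard Gaussian.
Then $0<\mathrm{Var}\,\Psi\le\gamma(1-m^2)$ and
\begin{align*}
\sqrt\gamma\,\E[g\Psi]+\E\ent(\Psi)-\ent(m)\ge\Big(\frac\gamma2-\frac{\gamma^2}{4}\Big)(1-m^2).
\end{align*}
\end{lemma}

\noindent\textit{Proof.}
The variable $\Psi$ is not constant, and the Gaussian Poincar\'e inequality gives
$\mathrm{Var}\,\Psi\le\gamma\E(1-\Psi^2)^2\le\gamma(1-\E\Psi^2)\le\gamma(1-m^2)$.
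Let
\begin{align*}
\Phi(\gamma):=\E\ln2\cosh(\theta+\sqrt\gamma\,g)-\theta m,\qquad\theta=\theta(m,\gamma).
\end{align*}
By equation (\ref{eqn:legendre}), $\Phi(\gamma)=\sqrt\gamma\,\E[g\Psi]+\E\ent(\Psi)$ and $\Phi(0)=\ent(m)$.
The partial derivative with respect to $\theta$ vanishes by the definition of $\theta(m,\gamma)$.
Therefore,
\begin{align*}
\Phi'(\gamma)=\frac12\E(1-\Psi^2)=\frac12(1-m^2-\mathrm{Var}\,\Psi)\ge\frac12(1-\gamma)(1-m^2).
\end{align*}
Integration proves the claim. $\square$

\textit{Step 1: the moves are well defined.}
Lemma~\ref{lem:tilt} gives $0<\epsilon_k\le a/K$.
If $\E m_k^2=k/K$ with $1\le k<K$, the lemma and $ab\le1$ give
\begin{align*}
\E\tilde m_{k+1}^2\le\frac kK+\frac{ab}{K}\Big(1-\frac kK\Big)<\frac{k+1}{K}.
\end{align*}
Thus $\rho_{k+1}<1$.
Since $\rho_1=1-1/K$, induction shows that $0<\rho_k<1$ and $|m_k|<1$ for all $k<K$.

\textit{Step 2: unbiasedness.}
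Fix any $W$.
Number the moves of the visible layer consecutively, and let $Q_\ell$ be its trial distribution after the $\ell$th move.
The distribution $Q_0$ is uniform, and the last $Q_\ell$ is the point mass at $\bm v$.
Let $L_\ell$ be the product of $(dQ_{\ell'-1}/dQ_{\ell'})(\bm v)$ over all tilts $\ell'>\ell$.
We claim that
\begin{align}
\E[L_\ell f(\bm v)\mid\mathcal F_\ell]=\int f\,dQ_\ell
\label{eqn:backward}
\end{align}
for every $f\ge0$, where $\mathcal F_\ell$ is the history up to the $\ell$th move and $f$ may depend on this history.

The claim is trivial after the last move, and we proceed backward.
If move $\ell+1$ is a split, then $L_\ell=L_{\ell+1}$ and $\E[Q_{\ell+1}\mid\mathcal F_\ell]=Q_\ell$, which gives the claim for $\ell$.
If it is a tilt, we apply the claim for $\ell+1$ to the function $f\,dQ_\ell/dQ_{\ell+1}$.
This proves equation (\ref{eqn:backward}).
Now $L_0$ is the double product in equation (\ref{eqn:ZmAL}).
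Taking $f(\bm v)=2^n\prod_j\cosh(W\tp\bm v)_j$ yields $\E[Z_{\mathrm{mAL}}\mid W]=Z(W)$.

\textit{Step 3: the importance weight.}
From now on, $W$ is Gaussian.
By Lemma~\ref{lem:conditioning}, each of the vectors in equations (\ref{eqn:g}) and (\ref{eqn:gprime})
is exactly standard Gaussian and independent of everything generated before it.
Hence the units follow independent copies of the scalar processes in equation (\ref{eqn:scalar}).
For such inputs, a tilt also preserves the trial distribution on average.
The conditional law of the final value of a unit, given its own history, is therefore its current trial distribution.
Consequently, each tilt contributes to $\E\ln L_0$ minus the expected relative entropy of the new trial distribution with respect to the old one.
This gives
\begin{align}
\E\ln L_0=|V|\sum_{k=1}^{K-1}\E\big[\ent(\tilde m_{k+1})-\ent(m_k)\big].
\label{eqn:weight}
\end{align}

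\textit{Step 4: the energy.}
We write this step in a form that will also serve in Appendix~\ref{app:sphere}.
For the analysis only, define $\bm r_K$ and $\bm g_K'$ as in the other sweeps, and put $\bm m_{K+1}:=\bm m_K$.
Let $\delta_k:=\E m_k^2-\E m_{k-1}^2$, which equals $1/K$ for $k\le K$.
Telescoping gives
\begin{align*}
W=\sum_{k=1}^K\big(\bm u_k\bm u_k\tp W\Pi_{k-1}'+\Pi_kW\bm r_k\bm r_k\tp\big)+\Pi_KW\Pi_K' .
\end{align*}
Because $\Pi_K'\bm\mu_K=\bm0$, we obtain
\begin{align*}
\bm m_{K+1}\tp W\bm\mu_K=\sigma\sum_{k=1}^K\Big[(\bm u_k\cdot\bm m_{K+1})(\bm g_k\cdot\Pi_{k-1}'\bm\mu_K)
+(\bm g_k'\cdot\Pi_k\bm m_{K+1})(\bm r_k\cdot\bm\mu_K)\Big].
\end{align*}
The scalar processes $(m_k)$ and $(\mu_k)$ are square-integrable martingales, so their increments are orthogonal.
By the law of large numbers, the Gram matrices of the vector increments, divided by the layer sizes, converge to diagonal matrices.
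Their first $K$ diagonal entries are $\delta_k>0$ and $\epsilon_k>0$, respectively.
The queries are the Gram--Schmidt vectors of these increments.
It follows that, up to errors of size $o(\sqrt n)$ in probability,
\begin{align*}
&\bm u_k\cdot\bm m_{K+1}\simeq\sqrt{|V|\delta_k},&&\Pi_k\bm m_{K+1}\simeq\bm m_{K+1}-\bm m_k,\\
&\bm r_k\cdot\bm\mu_K\simeq\sqrt{|H|\epsilon_k},&&\Pi_{k-1}'\bm\mu_K\simeq\bm\mu_K-\bm\mu_{k-1}.
\end{align*}
The martingale property also gives $\E[g_k(\mu_K-\mu_{k-1})]=\E[g_k\mu_k]$ and $\E[g_k'(m_{K+1}-m_k)]=\E[g_k'm_{k+1}]$.
Using the law of large numbers again, we obtain, in probability,
\begin{align}
\frac1n\bm m_{K+1}\tp W\bm\mu_K\to
\frac{|H|}{n}\sum_{k=1}^K\sqrt{a\delta_k}\,\E[g_k\mu_k]+\frac{|V|}{n}\sum_{k=1}^K\sqrt{b\epsilon_k}\,\E[g_k'm_{k+1}].
\label{eqn:energy}
\end{align}
In the present case, $\E[g_K'm_{K+1}]=0$, and $\E[g_k'm_{k+1}]=\E[g_k'\tilde m_{k+1}]$ for $k<K$.
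The left-hand side is bounded by $\|W\|$, so the expectations also converge by equation (\ref{eqn:norm}).

\textit{Step 5: summation.}
Equations (\ref{eqn:ZmAL}) and (\ref{eqn:legendre}) give
\begin{align*}
\ln Z_{\mathrm{mAL}}\ge|V|\ln2+\bm v\tp W\bm\mu_K+\sum_{j\in H}\ent(\mu_{K,j})+\ln L_0 .
\end{align*}
Write $\ent(\mu_K)=\ln2+\sum_k[\ent(\mu_k)-\ent(\mu_{k-1})]$ and $p_k:=\E\mu_k^2$.
We insert equations (\ref{eqn:weight}) and (\ref{eqn:energy}), apply Lemma~\ref{lem:tilt} to every tilt, and use equation (\ref{eqn:abs}).
The result is
\begin{align*}
\liminf_{n\to\infty}\frac1n\E\ln Z_{\mathrm{mAL}}\ge\ln2
&+s\sum_{k=1}^K\Big(\frac1{2K}-\frac{a}{4K^2}\Big)(1-p_{k-1})\\
&+s\sum_{k=1}^{K-1}\Big(\frac{\epsilon_k}{2}-\frac{b\epsilon_k^2}{4}\Big)\Big(1-\frac kK\Big).
\end{align*}
Because $K^{-1}\sum_{k=1}^Kp_{k-1}=\sum_{k=1}^{K-1}\epsilon_k(1-k/K)$, the positive terms of the two sums add up to exactly $s/2$.
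Because $\epsilon_k\le a/K$ and $\sum_k(1-k/K)\le K/2$, the negative terms have total magnitude at most $sa(1+ab/2)/(4K)$.
Hence
\begin{align}
\liminf_{n\to\infty}\frac1n\E\ln Z_{\mathrm{mAL}}\ge\ln2+\frac s2-\frac{sa}{4K}\Big(1+\frac{ab}{2}\Big).
\label{eqn:mALfinal}
\end{align}
Jensen's inequality gives $\E\ln Z_{\mathrm{mAL}}\le\E\ln Z\le\ln\E Z=n(\ln2+s/2)$.
Since $a=s(1+1/\alpha)$, the theorem follows.
Letting $K\to\infty$ in equation (\ref{eqn:mALfinal}) also proves equation (\ref{eqn:annealed}). $\square$

\subsection{Proof of Theorem \ref{theo:sphere}}
\label{app:sphere}

Let $x:=s/K$, and let $t\in(0,1)$ solve $t=x(1-t)^2$; then $t\le x$.
Put $y_0=z_0=1$ and, for $k=1,\ldots,K$,
\begin{align*}
y_k:=y_{k-1}-\frac{x}{az_{k-1}},\qquad z_k:=z_{k-1}-\frac{x}{by_k}.
\end{align*}
Since $x/a+x/b=1/K$, induction gives $y_kz_k=1-k/K$ and $y_kz_{k-1}=1-k/K+x/b$.
Thus all these numbers lie in $(0,1]$, except that $z_K=0$.
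Put $y_{K+1}:=0$.
Because $a,b\le1$, each decrement in the recursion is at least $x\ge t$.
Therefore,
\begin{align}
z_k\le(1-t)z_{k-1},\qquad y_{k+1}\le(1-t)y_k\qquad(k=1,\ldots,K).
\label{eqn:feasible}
\end{align}

Every unit in both layers now has a trial distribution $\mathcal N(m,y)$, which is initially $\mathcal N(0,1)$.
A tilt with input $g$ replaces it by $\mathcal N(m+\sqrt{ty}\,g,(1-t)y)$.
A split to variance $y'\le y$ replaces it by $\mathcal N(m+\sqrt{y-y'}\,\zeta,y')$, where $\zeta$ is a fresh standard Gaussian variable.
First, split the visible layer to variance $y_1$, and call its mean $\bm m_1$.
Then, for $k=1,\ldots,K$, perform the following two steps, with the queries and inputs defined as in section~\ref{sec:mAL}.
\begin{enumerate}
\item Tilt the hidden layer with input $\bm g_k$, split it to variance $z_k$, and call its mean $\bm\mu_k$.
\item Tilt the visible layer with input $\bm g_k'$, split it to variance $y_{k+1}$, and call its mean $\bm m_{k+1}$.
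\end{enumerate}
These splits exist by equation (\ref{eqn:feasible}).
The final trial distribution is the point mass at $(\bm m_{K+1},\bm\mu_K)$.
Let $\hat{\bm v}$ and $\hat{\bm h}$ be the radial projections of these two vectors onto the spheres.
Let $L_0$ be the product, over all tilts, of the ratio of the old trial density to the new one, evaluated at the final point.
The estimator is
\begin{align*}
\hat Z:=L_0\exp(\hat{\bm v}\tp W\hat{\bm h}).
\end{align*}
It uses $K$ sweeps, because $\hat{\bm h}$ lies in the span of $\bm r_1,\ldots,\bm r_K$.
The proof of equation (\ref{eqn:backward}) applies unchanged.
Since the radial projection of a standard Gaussian vector is uniform, $\hat Z$ is unbiased for every $W$.

For Gaussian $W$, Steps 3 and 4 of Appendix~\ref{app:mAL} apply.
The expected relative entropy of one tilt of one unit is $-\frac12\ln(1-t)$, so $\E\ln L_0=\frac12nK\ln(1-t)$.
In equation (\ref{eqn:energy}), we now have
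\begin{align*}
\delta_k=\frac{x}{az_{k-1}},\quad\epsilon_k=\frac{x}{by_k},\quad
\E[g_k\mu_k]=\sqrt{tz_{k-1}},\quad\E[g_k'm_{k+1}]=\sqrt{ty_k},
\end{align*}
so its right-hand side is $K\sqrt{xt}=Kt/(1-t)$.
The factors in the radial projections tend to one, and $|\hat{\bm v}\tp W\hat{\bm h}|\le n\|W\|$.
Hence
\begin{align*}
\lim_{n\to\infty}\frac1n\E\ln\hat Z=K\Big(\frac{t}{1-t}+\frac12\ln(1-t)\Big)
=K\Big(\frac{x(1-t)}{2}+d(t)\Big)=\frac s2-K\G(s/K).
\end{align*}
Here, $\E\ln\hat Z\le\E\ln Z\le\ln\E Z=ns/2$ and $K\G(s/K)\le st/2\le s^2/(2K)$.
Letting $K\to\infty$ shows that $n^{-1}\E\ln Z\to s/2$.
The bias of $\hat Z$ therefore tends to $K\G(s/K)$.
The spherical version of Theorem~\ref{theo:lower} gives the matching lower bound. $\square$

\subsection{Proof of Theorem \ref{theo:mAIS}}
\label{app:mAIS}

\textit{Step 1: contraction.}
We use the following special case of Theorem 2.2 of Caputo, Chen, and Parisi~\cite{CCP}.
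Let $P(\bm x)\propto\exp(\bm x\tp J\bm x/2)$ on $\{\pm1\}^n$, where $J$ is positive semidefinite and $\|J\|\le\eta\le1-1/n$.
Then, for every partition $\bm x=(\bm v,\bm h)$ and every $f\ge0$,
\begin{align*}
(1-\eta)\,\mathrm{Ent}_Pf\le\E_P\big[\mathrm{Ent}_{P(\cdot\mid\bm v)}f+\mathrm{Ent}_{P(\cdot\mid\bm h)}f\big],
\end{align*}
where $\mathrm{Ent}_Pf:=\E_P[f\ln f]-\E_Pf\ln\E_Pf$.

After a constant is added to the diagonal, an RBM with weights $\beta W$, $0\le\beta\le1$, has this form with $\|J\|\le2\|W\|$.
Put $\eta:=3/T$.
By equation (\ref{eqn:norm}), the event $2\|W\|\le\eta$ has probability tending to one.
On this event, take $f$ to depend only on $\bm v$.
The first term on the right-hand side vanishes, and the chain rule gives
$\mathrm{Ent}_P\E_P[f\mid\bm h]\le\eta\,\mathrm{Ent}_Pf$.
Thus, a Gibbs step from one layer to the other multiplies the relative entropy to the equilibrium marginal by at most $\eta$.
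The same contraction holds for a transition of AIS on the joint space:
its first layer update reduces the relative entropy to that of a marginal, the second contracts it, and a third cannot increase it.

\textit{Step 2: an inequality for a fixed $W$.}
Consider $Z_\omega$, and write $P_\ell$ also for the marginal on the layer of the current state.
Let $\nu_\ell$ be the law of $\bm y_\ell$, including one additional state $\bm y_{2K+1}$.
Define
\begin{align*}
e_\ell:=\KL(\nu_\ell\|P_{\ell-1}),\quad
B_\ell:=\E_{\nu_\ell}\ln\frac{P_{\ell-1}}{P_\ell},\quad
R_\ell(\lambda):=\ln\sum_{\bm y}P_{\ell-1}(\bm y)^{1+\lambda}P_\ell(\bm y)^{-\lambda}.
\end{align*}
The total bias for this $W$ is $B:=\sum_{\ell=1}^{2K}B_\ell$.
We have $e_1=0$, and Step 1 gives $e_{\ell+1}\le\eta\KL(\nu_\ell\|P_\ell)=\eta(e_\ell+B_\ell)$.
Summation yields $\sum_{\ell=1}^{2K}e_\ell\le\eta B/(1-\eta)$.
Equation (\ref{eqn:DV}) gives $\lambda B_\ell\le e_\ell+R_\ell(\lambda)$ for every real $\lambda$.
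Therefore,
\begin{align}
\Big(\lambda-\frac{\eta}{1-\eta}\Big)B\le\sum_\ell R_\ell(\lambda).
\label{eqn:BR}
\end{align}
We use $\lambda=z/(1-z)$ with $z=\pm\sqrt\eta$.
Since $T\ge12$, we have $\lambda\in[-1/3,1]$.
Moreover,
\begin{align}
\lambda-\frac{\eta}{1-\eta}=\frac{z}{1-z^2},\qquad
\frac{\lambda(1+\lambda)}{\lambda-\eta/(1-\eta)}=\frac{1+z}{1-z}=\kappa^{\pm1}.
\label{eqn:kappa}
\end{align}
Both $B$ and $R_\ell$ are $O(n\|W\|)$.
Hence equation (\ref{eqn:BR}) holds in expectation over $W$ up to an error of $o(n)$.
The same argument applies to AIS, with joint distributions and $K$ steps.

\textit{Step 3: mAIS.}
Let $c_\gamma(g):=e^{-\gamma/2}\cosh(\sqrt\gamma\,g)$, where $g$ is standard Gaussian, and let
\begin{align*}
\psi(\lambda,\gamma,\gamma'):=\ln\E\big[c_\gamma^{1+\lambda}c_{\gamma'}^{-\lambda}\big].
\end{align*}
In $R_\ell$, we apply Jensen's inequality to the sum of the unnormalized marginals and equation (\ref{eqn:annealed}) to the two partition functions.
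For odd $\ell$, this gives
\begin{align}
\E R_\ell(\lambda)\le|H|\,\psi(\lambda,a\beta_{\ell-1}^2,a\beta_\ell^2)+o(n).
\label{eqn:ER}
\end{align}
For even $\ell$, the same bound holds with $(|V|,b)$ in place of $(|H|,a)$.

The function $y\mapsto\ln\cosh\sqrt y$ has bounded derivatives of every positive order on $[0,\infty)$.
Hence $\psi$ is smooth on $[-1/3,1]\times[0,1]^2$.
Because $\E c_\gamma=1$, the function $\psi$ vanishes at $\lambda=0$, and both $\psi$ and $\partial_{\gamma'}\psi$ vanish at $\gamma'=\gamma$.
Thus $\lambda^{-1}\partial_{\gamma'}^2\psi$ is smooth.
At $\gamma=\gamma'=0$, it equals $(1+\lambda)\E[(g^2-1)^2/4]=(1+\lambda)/2$.
Taylor's formula now gives
\begin{align*}
\psi(\lambda,\gamma,\gamma')=\frac{\lambda(1+\lambda)}{4}(\gamma'-\gamma)^2\big(1+O(\gamma+\gamma')\big),
\end{align*}
with an absolute implied constant.
We have $a,b\le T^{-2}$, $|H|a^2/n=s^2(1+1/\alpha)$, and $|V|b^2/n=s^2(1+\alpha)$.
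Equations (\ref{eqn:schedule}) and (\ref{eqn:ER}) therefore yield
\begin{align*}
\limsup_{n\to\infty}\frac1n\sum_\ell\E R_\ell(\lambda)\le\lambda(1+\lambda)\frac{J_\omega}{K}\big(1+O(T^{-2})\big).
\end{align*}
We insert this into equation (\ref{eqn:BR}) and use equation (\ref{eqn:kappa}).
The choice $z>0$ gives the upper bound.
For $z<0$, the coefficient of $B$ is negative, and we obtain the lower bound.

\textit{Step 4: AIS.}
Take $z<0$, so that $-1<\lambda<0$, and put $\Delta_k:=\beta_k-\beta_{k-1}$.
Then
\begin{align*}
R_k(\lambda)=\ln Z\big((\beta_{k-1}-\lambda\Delta_k)W\big)-(1+\lambda)\ln Z(\beta_{k-1}W)+\lambda\ln Z(\beta_kW).
\end{align*}
By equation (\ref{eqn:annealed}), $n^{-1}\E R_k(\lambda)\to\lambda(1+\lambda)s\Delta_k^2/2$.
Equations (\ref{eqn:BR}) and (\ref{eqn:kappa}), together with $\sum_k\Delta_k^2\ge1/K$, give $\B(Z_{\mathrm{AIS}})\ge s/(2\kappa K)$ in the limit. $\square$

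\subsection{Proof of Theorem \ref{theo:main}}
\label{app:main}

The lower bound follows from Theorem~\ref{theo:lower} and equation (\ref{eqn:annealed}).
The upper bound is Theorem~\ref{theo:mAL}.
Because $2s=2ab/(a+b)\le\sqrt{ab}=(T_c/T)^2\le1$, the ratio $4K\B_K^*/s^2$ lies between $1/(1+(T_c/T)^2)\ge1/2$ and $3$.

Now let $T/T_c\to\infty$.
The lower bound on the ratio tends to one.
Since $(T/T_c)^4\le4\alpha T^4$, we have $\max\{\alpha,T\}\to\infty$.
If $\alpha\ge T$, Theorem~\ref{theo:mAL} bounds the ratio by $1+o(1)$.
If $T>\alpha$, Theorem~\ref{theo:mAIS} with $\omega=\alpha/(1+\alpha)$ bounds it by $\kappa(1+CT^{-2})=1+o(1)$.
Neither bound depends on $K$. $\square$

\end{document}
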